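# CompCover: A Compressed, Complementary Method for Relative-Error Masked Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked low-rank approximation asks for a rank-$k$ matrix that fits a prescribed subset of the entries of a data matrix. Musco, Musco and Woodruff gave an efficient method, with larger output rank, for every mask of low one-sided communication complexity. Its error is additive, and they left relative error open. We introduce CompCover, which applies whenever the observed entries are given as a union of $N$ possibly overlapping rectangles. In deterministic polynomial time it returns a matrix of rank $N^{O(\log 2k)}$ whose error is no larger than that of any rank-$k$ matrix. Nothing is assumed about the data. CompCover solves least squares problems in compressed subspaces and treats what they miss with a greedy method. For fixed $k$ its rank is polynomial in $N$, which is optimal up to the exponent. We also show that no such guarantee holds under two-sided communication complexity. The main tool is a matrix version of a theorem on committee selection.

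## 1 Introduction

Data matrices are often only partly usable. Some entries were never measured, and others, such as the diagonal of a covariance matrix, should not follow a low-rank model. When all entries count, the singular value decomposition (SVD) gives the best rank-$k$ fit. When some are masked, even deciding whether an exact fit exists is NP-hard (Peeters, 1996). One therefore looks for structured masks on which a larger output rank buys an efficient algorithm.

Musco et al. (2021) found such structure in communication complexity. Suppose that two players, holding a row and a column, can cheaply test with one-sided error whether their entry is observed. Then filling the masked entries with zeros and truncating the SVD is competitive with the best rank-$k$ matrix, up to a small multiple of the squared norm of the data. Bhaskara et al. (2021) proved an additive bound for general weights, under a norm condition on the comparator. Such bounds say little when the low-rank model fits well, because the additive term then dominates the optimal error.

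The available relative-error methods have other costs. Those of Razenshteyn et al. (2016) take time exponential in $k$ and in the rank of the mask. The method of Woodruff and Yasuda (2024) is fast, but its output need not have low rank, and its size also grows with the rank of the mask. Masks with very cheap protocols can have full rank.

Can relative error be achieved in polynomial time for every mask of low one-sided communication complexity? We show that it can, with approximation factor one. It is enough that the *nondeterministic* complexity be small, meaning that few fully observed rectangles cover the observed entries. The Frobenius-norm bounds of Musco et al. (2021) do not reach this case, because the rectangles overlap (see their Section 1.3.3). Our output rank is polynomial in the number of rectangles for fixed $k$. Unlike theirs, it is not linear in $k$.

The design comes from CompAdaGrad (Mehta et al., 2016), an online learning method that uses an expensive full-matrix treatment in a compressed subspace and a cheap treatment in the complement. Here the expensive treatment is unrestricted least squares, and the cheap one is greedy rank-one fitting. Three observations explain the combination.

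1. Least squares in a known subspace is indifferent to the size of the signal, but it loses everything outside that subspace.
2. Greedy fitting needs no subspace, but its error grows with the norm of what it must fit.
3. If the subspace leaves a remainder comparable to the noise, then additive error on the remainder is relative error on the data.

The difficulty is that no single observed submatrix need reveal such a subspace. We therefore cut the matrix into cells that each have their own.

Section 2 defines CompCover and Section 3 states its guarantees. Section 4 explains how the cells and the complement are handled, and Section 5 gives examples. The proofs are collected in the appendix.

## 2 Masked Approximation: The Exhaustive, the Zero-Filled, and the Compressed

**Notation.** We write $M[X,Y]$ for the submatrix with rows $X$ and columns $Y$, and $M_{(k)}$ for a truncated SVD of rank at most $k$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $H\succeq0$, let $\|z\|_H^2=z^THz$.

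The number of positive eigenvalues of a symmetric matrix $H$ is $n_+(H)$. Thus $n_+(H)\le\rho$ exactly when $z^THz\le0$ on a subspace of codimension at most $\rho$. Running times count real arithmetic operations, with the SVD as an exact polynomial-time primitive.

**Masked approximation problem.** The input is $A\in\mathbb R^{m\times n}$, an integer $k\ge1$, and $N\ge2$ rectangles whose union is the set of observed entries:
$$\Omega=\bigcup_{a=1}^N R_a\times C_a,\qquad R_a\subseteq[m],\quad C_a\subseteq[n].$$
Let $x_i=\{a:i\in R_a\}$ and $y_j=\{a:j\in C_a\}$. Entry $(i,j)$ is observed exactly when $x_i\cap y_j\ne\emptyset$. Let $M_\Omega$ be $M$ with its other entries set to zero, and define
$$\operatorname{cost}(L)=\|(A-L)_\Omega\|_F^2,\qquad \mathrm{OPT}_k=\inf_{\operatorname{rank}L\le k}\operatorname{cost}(L).$$

Two simple methods are available. The *exhaustive* method groups the rows according to $x_i$. The observed entries of each group form a rectangle, so one SVD per group gives cost at most $\mathrm{OPT}_k$, with rank up to $k2^N$. The *zero-filled* method truncates the SVD of $A_\Omega$. It can use much less rank, but it incurs additive error.

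**CompCover.** Set
$$\ell=\lfloor\log_2k\rfloor+2,\quad \theta=64^\ell,\quad Z=(N+1)^{26\ell},\quad \Lambda=17kN\theta^2Z^2,\quad K=kZ+4\Lambda^2. \tag{1}$$
Note that $K=N^{O(\log2k)}$. We have not optimized the constants.

A *label of level $h$* is a pair $(S,T)$ of subsets of $[N]$ with $|S|\le25h$ and $|T|\le h$. It specifies the rows and columns
$$X_S=\bigcap_{b\in S}R_b,\qquad Y_T=\bigcap_{c\in T}C_c,$$
where $X_\emptyset=[m]$ and $Y_\emptyset=[n]$. The rectangle $X_S\times Y_T$ may contain masked entries, but $X_S\times C_b$ is fully observed for every $b\in S$. We write $M\langle S\rangle$ for the blocks $M[X_S,C_b]$, $b\in S$, placed side by side.

If $K\ge\min(m,n)$, CompCover returns $A_\Omega$. Otherwise it takes four steps.

1. *Compress.* Compute $B_a=A[R_a,C_a]_{(k)}$, indexed by $R_a\times C_a$. For $|S|\le25\ell$, let $B\langle S\rangle$ consist of the blocks $B_b[X_S,C_b]$, $b\in S$, side by side. Let $\mathcal U_S$ be the column space of $B\langle S\rangle_{(k)}$, with $\mathcal U_\emptyset=\{0\}$.

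2. *Fit.* For every label of level $\ell$, solve the least squares problem
$$e(S,T)=\min_F\Big(\sum_{a=1}^N\big\|(B_a-F)[X_S\cap R_a,\;Y_T\cap C_a]\big\|_F^2\Big)^{1/2} \tag{2}$$
over matrices $F$ indexed by $X_S\times Y_T$ whose columns lie in $\mathcal U_S$. Let $F_{S,T}$ be a minimizer.

3. *Select.* Apply the procedure of Section 4.1 to the scores $e$. It returns at most $Z$ disjoint rectangles, called *cells*, that cover $\Omega$. Each cell has a label $(S,T)$ and lies in $X_S\times Y_T$. Let $L_0$ equal $F_{S,T}$ on each cell and zero outside the cells.

4. *Complement.* Run $4\Lambda^2$ steps of the greedy method of Section 4.2 on $A-L_0$. Add the result to $L_0$ and return the sum.

## 3 Error Bounds

For comparison, we first recall the guarantee of the zero-filled method. Call a public-coin protocol *one-sided with error $\varepsilon$* if it never accepts a masked entry and accepts each observed entry with probability at least $1-\varepsilon$.

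**Theorem 1** (Musco et al., 2021, Theorem 1). *If an $n\times n$ mask has a one-sided protocol with error $\varepsilon$ using $c$ bits, then one can compute in polynomial time a matrix $L$ with*
$$\operatorname{cost}(L)\le\mathrm{OPT}_k+2\varepsilon\|A_\Omega\|_F^2,\qquad \operatorname{rank}L\le k2^c.$$

CompCover has no additive term and needs only a cover.

**Theorem 2.** *For every $A$, every $k$, and every given cover of $\Omega$ by $N$ rectangles, CompCover runs in deterministic time $\operatorname{poly}(m,n,N)$ and returns $L$ with*
$$\operatorname{cost}(L)\le\mathrm{OPT}_k,\qquad \operatorname{rank}L\le K=N^{O(\log2k)}.$$

The degree of the running time does not depend on $k$. The rank does not depend on the dimensions, on the conditioning of the data, or on the size of the comparator's masked entries. Since a protocol yields a cover, we obtain a relative-error form of Theorem 1.

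**Corollary 3.** *Given a one-sided protocol with error $1/2$ that uses $c$ bits and can be simulated in polynomial time, one can compute in expected polynomial time a matrix $L$ with*
$$\operatorname{cost}(L)\le\mathrm{OPT}_k,\qquad \operatorname{rank}L\le\big(2^c\log(4mn)\big)^{O(\log2k)}.$$

Some growth of the rank is necessary, whatever the running time.

**Proposition 4.** *For all $k$ and $N$ there is an instance with $m=n=kN$, covered by $N$ rectangles, such that $\mathrm{OPT}_k=0$ and every matrix of cost zero has rank $kN$. For $k=1$ its observed set is $\{(i,j):i\ge j\}$.*

Appendix A.1 proves these three results.

For fixed $k$, the worst-case rank needed for any finite approximation factor is therefore $N^{\Theta(1)}$. The mask $i\ge j$ also has two-sided randomized complexity $O(\log\log n)$ (see Musco et al., 2021), yet it forces rank $n$. Hence the second main theorem of that paper, which concerns two-sided protocols, has no purely relative-error analogue. This obstruction uses an infimum that is not attained, and it does not exclude very small additive errors.

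## 4 Computations

Steps 3 and 4 both rest on the following statement. It says that a bounded number of members of a family of quadratic forms dominate every member on half of the space.

**Theorem 5.** *Let $(H_a)_{a\in\mathcal A}$ be a finite family of positive semidefinite $\rho\times\rho$ matrices. There is a set $D\subseteq\mathcal A$ with $|D|\le25$ such that*
$$n_+\Big(H_a-100\sum_{b\in D}H_b\Big)\le\frac\rho2\qquad\text{for every }a\in\mathcal A.$$

For diagonal matrices, regard the coordinates as voters and the matrices as candidates. The statement then follows from the existence of small committees to which no majority prefers an outsider (Jiang et al., 2020; Charikar et al., 2025). Our proof, in Appendix A.3, samples from a fixed point, a strategy used for committees by Nguyen et al. (2025). The new feature is that the matrices need not commute.

### 4.1 Selecting the cells

**The procedure.** Let $e$ be any nonnegative function on the labels of level $\ell$. Put $v_\ell=e$. For $h=\ell-1,\dots,0$ and each label of level $h$, compute
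$$v_h(S,T)=\max_{i\in X_S}\ \min_{D\subseteq x_i,\ |D|\le25}\ \max_{c\in x_i}\ v_{h+1}(S\cup D,\,T\cup\{c\}). \tag{3}$$
An empty maximum is zero.

Start with the cell $[m]\times[n]$, labelled $(\emptyset,\emptyset)$. For $h=0,\dots,\ell-1$, split each current cell, with label $(S,T)$, as follows.

- Group its rows $i$ by a set $D$ attaining their minimum in (3).
- Within the row group of $D$, group the columns $j$ by an index $c\in y_j$ minimizing $v_{h+1}(S\cup D,T\cup\{c\})$. Drop the columns with $y_j=\emptyset$.
- Label each resulting rectangle $(S\cup D,T\cup\{c\})$, and discard it if it has no observed entry.

**Anchored labels.** For the analysis, fix $M\in\mathbb R^{m\times n}$. For a set $J$ of columns, write $H(J)=M[[m],J]\,M[[m],J]^T$, and define
$$G_S=\sum_{b\in S}H(C_b),\qquad d_\gamma(S,T)=n_+\big(H(Y_T)-\gamma^2G_S\big).$$
This counts the directions in which the columns $Y_T$ are not controlled by the columns $C_b$, $b\in S$. A label of level $\ell$ is *anchored for $M$* if $d_\theta(S,T)=0$. For an anchored label,
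$$M[X_S,Y_T]=M\langle S\rangle\,\Gamma\qquad\text{for some }\Gamma\text{ with }\|\Gamma\|_2\le\theta. \tag{4}$$
Indeed, $UU^T\preceq\theta^2VV^T$ implies $U=V(V^+U)$ and $\|V^+U\|_2\le\theta$, and we restrict this identity to the rows $X_S$. For $S=\emptyset$, the right side of (4) is read as zero.

Theorem 5 lets us halve the number of uncontrolled directions.

**Lemma 6.** *For all $S,T,\mathcal A\subseteq[N]$ and $\gamma\ge1$, there is $D\subseteq\mathcal A$ with $|D|\le25$ such that*
$$d_{64\gamma}(S\cup D,\,T\cup\{a\})\le\tfrac12\,d_\gamma(S,T)\qquad\text{for every }a\in\mathcal A.$$

The procedure never sees $M$, but it does as well as if it knew the anchored labels.

**Lemma 7.** *The procedure returns at most $Z$ disjoint cells covering $\Omega$, each contained in the rectangle $X_S\times Y_T$ of its label. Suppose that $\operatorname{rank}M\le2k$, that $\tau\ge0$, and that $e\le\tau$ on every label anchored for $M$. Then $e\le\tau$ on the label of every returned cell.*

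Turning a cover into a partition by repeated halving goes back to Aho et al. (1983). Lovász and Saks (1993) and Nisan and Wigderson (1995) halve the rank. Exact rank is not stable under noise, and $d_\gamma$ takes its place here.

### 4.2 Fitting the complement

A low-rank matrix can be small on $\Omega$ and arbitrarily large elsewhere. The next lemma shows that another matrix reproduces its observed entries with controlled nuclear norm. Write $\|M\|_{\mathcal C}^2=\sum_a\|M[R_a,C_a]\|_F^2$.

**Lemma 8.** *If $\operatorname{rank}M\le2k$, there is $M'$ with $M'_\Omega=M_\Omega$ and $\|M'\|_*\le\sqrt{2k}\,\theta Z\,\|M\|_{\mathcal C}$.*

A nuclear norm bound is what the orthogonal greedy method needs. Given $A'$, it starts from $W_0=0$. At step $s$ it takes a top singular pair $(p_s,q_s)$ of $(A'-W_s)_\Omega$. It then lets $W_{s+1}$ minimize $\|(A'-W)_\Omega\|_F$ over the span of $p_0q_0^T,\dots,p_sq_s^T$. The following bound is due to Barron et al. (2008); we include its short proof.

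**Lemma 9.** *For every matrix $W$ and every $t\ge1$, we have $\operatorname{rank}W_t\le t$ and*
$$\|(A'-W_t)_\Omega\|_F^2\le\|(A'-W)_\Omega\|_F^2+\frac{4\|W\|_*^2}{t}.$$

Lemmas 6–9 are proved in Appendix A.2.

## 5 Examples

We take $m=n$ throughout this section.

**Overlapping studies.** Suppose that each of $N$ studies measures some variables on some subjects, and that the results are pooled. In the extreme case $n=2^N$, and the sets $x_i$ and $y_j$ range over all subsets of $[N]$.

The mask is then set intersection, whose randomized communication complexity is $\Omega(N)$ (Kalyanasundaram and Schnitger, 1992). Theorem 1 gives rank $n^{\Omega(1)}$, even with its additive error. The exhaustive bound is vacuous. So are bounds in terms of the rank of the mask, which is $n-1$. Theorem 2 gives cost at most $\mathrm{OPT}_k$ with rank $(\log n)^{O(\log2k)}$.

**Missing blocks.** Suppose that the columns are divided into groups of arbitrary sizes, and that each row misses at most $t$ whole groups. Keep each group independently with probability $1/(t+1)$, and take all rows that observe every kept group. This rectangle contains a given observed entry with probability $\Omega(1/t)$. Hence $O(t\log n)$ samples give a cover with high probability, and the output rank is $(t\log n)^{O(\log2k)}$.

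**Exact completion.** If the observed entries have a completion of rank $k$, CompCover finds a completion of rank $N^{O(\log2k)}$. No condition on the ranks of the overlaps is needed. The same conclusion holds when the observed entries are only a limit of those of rank-$k$ matrices.

## 6 Conclusion

CompCover matches the optimal rank-$k$ error in polynomial time for every mask given by a small rectangle cover. This answers the relative-error question positively for one-sided protocols, and Proposition 4 answers it negatively for two-sided ones. The result concerns complexity, and the exponents in (1) are far too large for practical use. Two questions remain. For growing $k$, we have not closed the gap between the ranks $kN$ and $N^{O(\log2k)}$. We also need the cover or the protocol as input, whereas the zero-filled method needs only its existence.

## A Proofs

### A.1 Proofs of the error bounds

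*Proof of Theorem 2.* The case $K\ge\min(m,n)$ is immediate, so assume $K<\min(m,n)$. Fix any $L^*$ of rank at most $k$, and put
$$E=(A-L^*)_\Omega,\qquad \lambda=\|E\|_2,\qquad \eta=\sqrt{8kN}\,\lambda.$$
The output does not depend on $L^*$, so it suffices to bound its cost by $\|E\|_F^2$.

**Compressed part.** Each rectangle of the cover is fully observed, so $A[R_a,C_a]=L^*[R_a,C_a]+E[R_a,C_a]$. The truncated SVD is optimal in spectral norm, which gives $\|A[R_a,C_a]-B_a\|_2\le\lambda$. Therefore $B_a-L^*[R_a,C_a]$ has spectral norm at most $2\lambda$ and rank at most $2k$. Summing over $a$,
$$\sum_{a=1}^N\|B_a-L^*[R_a,C_a]\|_F^2\le\eta^2. \tag{5}$$

Let $(S,T)$ be anchored for $L^*$, and take $\Gamma$ from (4). By (5), $\|B\langle S\rangle-L^*\langle S\rangle\|_F\le\eta$. The matrix $L^*\langle S\rangle$ has rank at most $k$, so truncating $B\langle S\rangle$ moves it by at most $\eta$. Hence
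$$\|B\langle S\rangle_{(k)}-L^*\langle S\rangle\|_F\le2\eta.$$
The matrix $F=B\langle S\rangle_{(k)}\Gamma$ is feasible in (2), and $\|F-L^*[X_S,Y_T]\|_F\le2\theta\eta$. Each entry is counted at most $N$ times in (2). The triangle inequality and (5) give
$$e(S,T)\le\eta+2\sqrt N\theta\eta\le3\sqrt N\theta\eta. \tag{6}$$
By Lemma 7 with $M=L^*$, the bound $e(S,T)\le3\sqrt N\theta\eta$ holds for the label of every selected cell.

**Complementary part.** For a selected cell $\kappa$, let $M_\kappa$ equal $L^*-L_0$ on $\kappa$ and zero elsewhere. Both $L^*$ and $L_0$ have rank at most $k$ on $\kappa$, so $\operatorname{rank}M_\kappa\le2k$. Comparing both with the matrices $B_a$, using (5) and (6), we get
$$\|M_\kappa\|_{\mathcal C}\le\eta+3\sqrt N\theta\eta\le4\sqrt N\theta\eta.$$
Apply Lemma 8 to each $M_\kappa$, and let $M'$ be the sum of the resulting matrices. The cells are disjoint and cover $\Omega$, so $M'_\Omega=(L^*-L_0)_\Omega$. Moreover,
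$$\|M'\|_*\le Z\cdot\sqrt{2k}\,\theta Z\cdot4\sqrt N\theta\eta=16kN\theta^2Z^2\lambda.$$

**The final error bound.** Take $W=M'+E_{(1)}$. Then $\|W\|_*\le\Lambda\lambda$, and
$$\|(A-L_0-W)_\Omega\|_F^2=\|(E-E_{(1)})_\Omega\|_F^2\le\|E\|_F^2-\lambda^2.$$
Lemma 9 with $t=4\Lambda^2$ yields
$$\operatorname{cost}(L)\le\|E\|_F^2-\lambda^2+\frac{4\Lambda^2\lambda^2}{4\Lambda^2}=\|E\|_F^2.$$

**Rank and running time.** The matrix $L_0$ has rank at most $kZ$, and the greedy method adds at most $4\Lambda^2$. This gives rank at most $K$.

There are at most $Z$ labels at each level and at most $Z$ candidate sets $D$. Steps 1 and 2 therefore use $O(N+Z)$ SVDs and least squares problems of polynomial size. Step 3 takes time polynomial in $m,n,N,Z$. Step 4 uses at most $K$ further SVDs and least squares problems. Since $Z\le K<\min(m,n)$, the total is $\operatorname{poly}(m,n,N)$. ∎

*Proof of Corollary 3.* For a fixed random string, the accepted entries form $O(2^c)$ disjoint rectangles, all contained in $\Omega$. We find them by running the protocol on every entry and grouping by transcript and output.

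After $\lceil\log_2(2mn)\rceil$ independent strings, a union bound shows that these rectangles cover $\Omega$ with probability at least $1/2$. Check this, and repeat if necessary. Theorem 2 then applies with $N=O(2^c\log(4mn))$. Each string gives at most $mn$ nonempty rectangles, so the running time is polynomial. ∎

*Proof of Proposition 4.* Divide the indices into $N$ consecutive blocks of size $k$. Observe block $(a,b)$ when $a\ge b$, so that each block row is one rectangle. Let $A$ be the identity.

For $\varepsilon>0$, the matrix whose $(a,b)$ block is $\varepsilon^{a-b}I_k$ has rank $k$. Its cost tends to zero as $\varepsilon\to0$, so $\mathrm{OPT}_k=0$. A matrix of cost zero is block upper triangular with identity blocks on the diagonal, and hence has rank $kN$. ∎

### A.2 Proofs of the computational lemmas

*Proof of Lemma 6.* Write $H=H(Y_T)$ and $\rho=d_\gamma(S,T)$. Two positive semidefinite forms can be diagonalized in a common basis, which need not be orthogonal. Choose such a basis for $H$ and $G_S$.

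Let $\mathcal V_1$ be spanned by the basis vectors on which $H$ exceeds $\gamma^2G_S$, and let $\mathcal V_0$ be spanned by the others. Sylvester's law of inertia gives $\dim\mathcal V_1=\rho$. Every $z=z_1+z_0$, with $z_1\in\mathcal V_1$ and $z_0\in\mathcal V_0$, satisfies
$$\|z_0\|_H\le\gamma\|z_0\|_{G_S}\le\gamma\|z\|_{G_S}. \tag{7}$$

For $a\in\mathcal A$, let $H_a=H(Y_T\cap C_a)$, so that $H_a\preceq H$. Apply Theorem 5 to the restrictions of these forms to $\mathcal V_1$, and let $D$ be the resulting set. With $\bar H=\sum_{b\in D}H_b$, we have
$$\bar H\preceq25H,\qquad \bar H\preceq G_{S\cup D},\qquad G_S\preceq G_{S\cup D}.$$

Fix $a\in\mathcal A$. The inequality $\|z_1\|_{H_a}\le10\|z_1\|_{\bar H}$ holds on a subspace of $\mathcal V_1$ of codimension at most $\rho/2$. For $z_1$ in that subspace and any $z_0\in\mathcal V_0$, (7) gives
$$\begin{aligned}
\|z\|_{H_a}&\le10\|z_1\|_{\bar H}+\|z_0\|_H\\
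&\le10\|z\|_{\bar H}+51\|z_0\|_H\\
&\le(10+51\gamma)\|z\|_{G_{S\cup D}}\le64\gamma\|z\|_{G_{S\cup D}}.
\end{aligned}$$
These vectors $z$ form a subspace of codimension at most $\rho/2$, as required. ∎

*Proof of Lemma 7.* Each cell splits into at most $(N+1)^{25}N$ disjoint rectangles, and no observed entry is discarded. A row chooses $D\subseteq x_i$ and a column chooses $c\in y_j$, so each new cell lies in the rectangle of its label. This proves the first assertion.

**The value at the root.** We claim that, for labels of level $h$,
$$d_{64^h}(S,T)\le 2k/2^h\quad\Longrightarrow\quad v_h(S,T)\le\tau.$$
At level $\ell$ we have $2k/2^\ell<1$. The premise then says that the label is anchored, and the claim is the hypothesis on $e$.

For $h<\ell$, take any $i\in X_S$ and apply Lemma 6 with $\mathcal A=x_i$ and $\gamma=64^h$. It gives $D\subseteq x_i$ such that every label $(S\cup D,T\cup\{c\})$ with $c\in x_i$ satisfies the premise at level $h+1$. Backward induction and (3) prove the claim.

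Since $d_1(\emptyset,\emptyset)=\operatorname{rank}M\le2k$, we obtain $v_0(\emptyset,\emptyset)\le\tau$.

**Splitting does not increase the value.** Consider a retained child, labelled $(S\cup D,T\cup\{c\})$, of a cell of level $h$ labelled $(S,T)$. The child contains an observed entry $(i,j)$, so there is $a\in x_i\cap y_j$. Then
$$v_{h+1}(S\cup D,T\cup\{c\})\le v_{h+1}(S\cup D,T\cup\{a\})\le v_h(S,T).$$
The first inequality holds because column $j$ chose $c$ and $a\in y_j$. The second holds because row $i$ chose $D$ and $a\in x_i$. Every returned label therefore has $e=v_\ell\le\tau$. ∎

*Proof of Lemma 8.* Apply Lemma 7 with $\tau=0$ and with the score that is $0$ on labels anchored for $M$ and $1$ on all others. We obtain at most $Z$ disjoint cells covering $\Omega$, all with anchored labels.

Let $M'$ equal $M$ on these cells and zero elsewhere. By (4), the block of $M$ on each cell has Frobenius norm at most
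$$\theta\|M\langle S\rangle\|_F\le\theta\|M\|_{\mathcal C}.$$
The block has rank at most $2k$, so its nuclear norm is at most $\sqrt{2k}\,\theta\|M\|_{\mathcal C}$. Summing over the cells proves the lemma. ∎

*Proof of Lemma 9.* The rank bound is immediate. Put
$$\Delta_s=(A'-W_s)_\Omega,\quad f_s=\|\Delta_s\|_F^2,\quad \sigma_s=\|\Delta_s\|_2,\quad f=\|(A'-W)_\Omega\|_F^2,\quad \nu=\|W\|_*.$$
The matrix $W_s+\sigma_sp_sq_s^T$ is feasible at the next step, so $f_{s+1}\le f_s-\sigma_s^2$. Least squares optimality gives $\langle\Delta_s,W_s\rangle=0$. Hence
$$f_s=\langle\Delta_s,A'-W\rangle+\langle\Delta_s,W\rangle\le\tfrac12(f_s+f)+\sigma_s\nu.$$
The excess $g_s=f_s-f$ is thus nonincreasing and satisfies $g_s\le2\nu\sigma_s$.

If $g_t\le0$, we are done. Otherwise $\nu>0$, and $0<g_{s+1}\le g_s-g_s^2/(4\nu^2)$ for all $s<t$. This implies $1/g_{s+1}\ge1/g_s+1/(4\nu^2)$, and so $g_t\le4\nu^2/t$. ∎

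### A.3 Proof of the committee theorem for quadratic forms

*Proof of Theorem 5.* We may assume that $\mathcal A\ne\emptyset$ and $\rho\ge1$. Suppose first that $\alpha I\preceq H_a\preceq\beta I$ for all $a$, with $\alpha>0$.

**A fixed point.** Let $\mathcal Q$ be the compact convex set of symmetric matrices $Q$ with $\alpha I\preceq Q\preceq5\beta I$. Define
$$P_a(Q)=(H_a^{-1}+Q^{-1})^{-1},\qquad \phi_a(Q)=\operatorname{tr}\big(Q^{-1}P_a(Q)\big).$$
Since $\frac\alpha2I\preceq P_a(Q)\preceq\beta I$, we have $5P_a(Q)\in\mathcal Q$. Consider the correspondence
$$Q\longmapsto\operatorname{conv}\{5P_a(Q):a\text{ maximizes }\phi_a(Q)\}.$$
Its values are nonempty and convex. Its graph is closed, because the finitely many maps $P_a$ and $\phi_a$ are continuous. Kakutani's theorem gives $Q\in\mathcal Q$ and a probability vector $\pi$, supported on the maximizers of $\phi_a(Q)$, such that $Q=5\sum_a\pi_aP_a(Q)$.

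Replace every $H_a$ by $Q^{-1/2}H_aQ^{-1/2}$. By Sylvester's law, this does not affect the conclusion of the theorem. In the new coordinates $Q=I$ and $P_a=H_a(I+H_a)^{-1}$, and
$$0\preceq P_a\preceq I,\qquad P_a\preceq H_a,\qquad \sum_a\pi_aP_a=\frac I5,\qquad \operatorname{tr}P_a\le\frac\rho5\quad\text{for all }a. \tag{8}$$
The last inequality holds because $\pi$ is supported on the indices of largest trace.

**Every form is small in most directions.** An eigenvalue of $H_a$ above $4$ gives an eigenvalue of $P_a$ above $4/5$. By (8), there are at most $\rho/4$ of these. Hence $z^TH_az\le4\|z\|^2$ on a subspace of codimension at most $\rho/4$.

**A small sample is large in most directions.** Draw $b_1,\dots,b_{25}$ independently from $\pi$, and let $\Sigma=\sum_{s=1}^{25}P_{b_s}$. By (8), $\mathbb E\Sigma=5I$ and
$$\mathbb E\|\Sigma-5I\|_F^2=25\Big(\mathbb E\operatorname{tr}P_{b_1}^2-\frac\rho{25}\Big)\le25\Big(\frac\rho5-\frac\rho{25}\Big)=4\rho.$$
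Fix an outcome with $\|\Sigma-5I\|_F^2\le4\rho$. Each eigenvalue of $\Sigma$ below $1$ contributes more than $16$ to this squared norm. Hence $\|z\|^2\le z^T\Sigma z$ on a subspace of codimension at most $\rho/4$.

Let $D=\{b_1,\dots,b_{25}\}$. Allowing for repetitions, $\Sigma\preceq25\sum_{b\in D}H_b$. For each $a$, the intersection of the two subspaces has codimension at most $\rho/2$, and on it
$$z^TH_az\le4\|z\|^2\le4z^T\Sigma z\le100\,z^T\Big(\sum_{b\in D}H_b\Big)z.$$

**Singular forms.** In general, apply the result to the matrices $H_a+\alpha I$ and let $\alpha\downarrow0$. There are finitely many sets $D$, so one of them works along a sequence of values of $\alpha$ tending to zero. The function $n_+$ is lower semicontinuous, so the same set works in the limit. ∎
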